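# Worst-case analysis of the attainable accuracy of deep pipelined Conjugate Gradients and its stabilized versions

Claude

*Autonomous unpublished manuscript*

**Key words.** Pipelined Krylov subspace methods, Conjugate Gradients, attainable accuracy, square root breakdown, Jacobi matrices, lower bounds.

**AMS subject classifications.** 65F10, 65G50, 65Y05, 42C05.

**Abstract.** The deep pipelined Conjugate Gradient method p($l$)-CG hides global communication at the price of extra recurrences. Two stabilized versions have been proposed to give it the accuracy of classic CG. We study how much accuracy the three versions can guarantee. We assume unpreconditioned systems with spectrum in a fixed interval $[1,\kappa]$, fixed shifts in $[0,\kappa]$, worst-case errors in the normwise rounding model, and machine precision $\epsilon\to0$.

The main tool is an inequality with a sharp exponent. Up to a constant, a Lanczos polynomial at a point $s\ge0$ is bounded by the power $\omega(s)$ of the inverse relative residual norm, where $\omega$ is explicit and $\omega(s)\sim0.6627\ldots\sqrt s$. For $l=1$ and the Chebyshev shift, the relative residual guaranteed before the first restart is $\epsilon^{1/\Omega+o(1)}$ with $\Omega=2\omega((1+\kappa)/2)$, for all three versions. This is a quarter of the working digits at $\kappa=17$. For every fixed $l$ with Chebyshev shifts, the guaranteed fraction of digits has order $\kappa^{-1/2}$. For the version with a second matrix-vector product, this order holds for all admissible shifts.

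## 1. Introduction

The Conjugate Gradient method (CG) is the standard Krylov subspace method for a symmetric positive definite (SPD) system $Ax=b$. On large parallel machines its speed is limited by the global reductions in its dot products. Pipelined methods [11, 12] overlap these reductions with matrix-vector products. The method p($l$)-CG of Cornelis, Cools and Vanroose [9] overlaps each reduction with $l$ iterations. It keeps an auxiliary basis $Z=VG$ that runs ahead of the Lanczos basis $V$ and depends on shifts $\sigma_0,\dots,\sigma_{l-1}$.

Classic CG reaches a backward error proportional to the machine precision $\epsilon$, under conditions given in [1]. Rounding errors in the length-one method of [12] and its relatives are analyzed in [3, 4, 8, 14]. For p($l$)-CG, Cools [6] traced the loss of accuracy to $G^{-1}$ and stated a bound for that matrix in terms of Ritz values. He also proposed a countermeasure that costs a second matrix-vector product. Cools, Cornelis and Vanroose [7] later gave a version based on three-term recurrences, now used in PETSc, which is presented as reaching the accuracy of classic CG.

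These works derive expressions for the gaps between true and computed vectors. To our knowledge, none of them determines the accuracy that a version of p($l$)-CG is guaranteed to reach. The exact rounding examples of [18] concern classic methods with condition number at least of order $1/\epsilon$. Here the condition number is fixed.

This study has two parts.

1. We find the best exponent $\omega$ in a bound on $G^{-1}$ by a power of the inverse residual norm. It depends only on the ratio of the largest shift to the smallest eigenvalue. The Ritz value bound of [6] turns out to be false.
2. We bound the worst-case accuracy of the three versions before the first restart from both sides, with all rounding errors included. For $l=1$ the exponents match for the countermeasure of [6] with any shift in $[0,\lambda_{\max}]$, and for all three versions with the Chebyshev shift. In the same cases with $l\ge2$, they match up to a factor depending only on $l$.

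Several ingredients are known. Associated polynomials are a standard way to solve perturbed three-term recurrences, whose effect on attainable accuracy is studied in [15]. The recurrence for loss of orthogonality is Paige's [16]. Computed Lanczos coefficients are interpreted through a perturbed measure in [5, 13], and the addition of a point mass goes back to Uvarov [19]. The factor two in our exponent reflects the familiar squaring of the condition number in Cholesky QR [20]. Section 3 uses the balayage technique of weighted potential theory [17].

Section 2 describes the algorithms and states the main theorem. Section 3 proves the inequality and applies it to $G^{-1}$. Section 4 gives lower bounds on the attainable residual, and Section 5 gives upper bounds. Section 6 evaluates two examples, and Section 7 concludes.

## 2. Describing p($l$)-CG and its attainable accuracy

Throughout, $A$ is real symmetric with spectrum in $[1,\kappa]$, $\kappa>1$, and $\|b\|=1$, $x_0=0$. The shifts lie in $[0,\kappa]$, and $\sigma=\max_i\sigma_i$. The Chebyshev shifts for $[1,\kappa]$ have $\sigma\ge(1+\kappa)/2$, with equality for $l=1$. Indices start at zero, and quantities with a negative index vanish.

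### 2.1. Recurrence relations in exact arithmetic

Put $v_0=z_0=b/\|b\|$, $g_{0,0}=1$, and $z_{i+1}=(A-\sigma_iI)z_i$ for $i<l$. Step $j=0,1,\dots$ first computes column $k=j+1$ of $G$. Its entries vanish for $i<k-2l$, and

$$
\begin{aligned}
g_{i,k}&=(z_k,v_i), && k-2l\le i\le k-l,\\
g_{i,k}&=\Big((z_k,z_i)-\sum_{m<i}g_{m,i}g_{m,k}\Big)\Big/g_{i,i}, && k-l<i<k,\\
g_{k,k}&=\Big((z_k,z_k)-\sum_{m<k}g_{m,k}^2\Big)^{1/2}.
\end{aligned}\tag{2.1}
$$

A nonpositive argument of the root is a *breakdown in column $k$*. Let $(\hat\gamma_j,\hat\delta_j)$ be $(\sigma_j,1)$ for $j<l$ and $(\gamma_{j-l},\delta_{j-l})$ otherwise. The step continues with

$$
\gamma_j=\frac{g_{j,j}\hat\gamma_j+g_{j,j+1}\hat\delta_j-g_{j-1,j}\delta_{j-1}}{g_{j,j}},\qquad
\delta_j=\frac{g_{j+1,j+1}\hat\delta_j}{g_{j,j}},\tag{2.2}
$$

$$
z_{j+l+1}=(Az_{j+l}-\gamma_jz_{j+l}-\delta_{j-1}z_{j+l-1})/\delta_j .
$$

The three versions differ in how they compute $v_{j+1}$.

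- **(O)** The original version [9] uses $v_{j+1}=(z_{j+1}-\sum_{i\le j}g_{i,j+1}v_i)/g_{j+1,j+1}$.
- **(L)** The countermeasure of [6] uses the Lanczos recurrence $v_{j+1}=(Av_j-\gamma_jv_j-\delta_{j-1}v_{j-1})/\delta_j$.
- **(T)** The three-term version [7] sets $v_0^{(m)}=z_m$, $v_j^{(l)}=z_{j+l}$, $v_j=v_j^{(0)}$, and for $0\le m<l$ uses
$$v_{j+1}^{(m)}=\big(v_j^{(m+1)}+(\sigma_m-\gamma_j)v_j^{(m)}-\delta_{j-1}v_{j-1}^{(m)}\big)/\delta_j .$$

Starting from $\eta_0=\gamma_0$ and $\zeta_0=\|b\|$, all versions update the solution by

$$
\eta_j=\gamma_j-\frac{\delta_{j-1}}{\eta_{j-1}}\delta_{j-1},\quad
\zeta_j=-\frac{\delta_{j-1}}{\eta_{j-1}}\zeta_{j-1},\quad
p_j=\frac{v_j-\delta_{j-1}p_{j-1}}{\eta_j},\quad
x_{j+1}=x_j+\zeta_jp_j.\tag{2.3}
$$

The usual stopping test is $|\zeta_j|<\tau\zeta_0$.

In exact arithmetic the $v_j$ are the Lanczos vectors and the $x_j$ are the CG iterates. With $P_i(t)=\prod_{m<i}(t-\sigma_m)$, one has $z_i=P_i(A)v_0$ for $i\le l$, $z_{j+l}=P_l(A)v_j$, and $Z_k=V_kG_k$, where $Z_k$ and $V_k$ hold the first $k$ vectors.

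Let $H_k$ be the $k\times k$ Jacobi matrix with diagonal entries $\gamma_j$ and off-diagonal entries $\delta_j$. Write $H[m,j]$ for its principal block with indices $m,\dots,j$. For $m\le j$ define

$$
\varphi_{m,j}(t)=\frac{\det(tI-H[m,j-1])}{\delta_m\cdots\delta_{j-1}},\qquad
\varphi_j=\varphi_{0,j},\qquad \rho_j=|\varphi_j(0)|,
$$

with $\varphi_{j,j}=1$. Put $q_{m,j}=\varphi_{m+1,j}/\delta_m$ for $m<j$, and $q_{j,j}=0$. In exact arithmetic $v_j=\varphi_j(A)v_0$ and $\|b-Ax_j\|=|\zeta_j|=1/\rho_j$.

For a scalar or a matrix $t$, the recurrence

$$
\delta_jX_{j+1}=(t-\gamma_j)X_j-\delta_{j-1}X_{j-1}+Y_j
\quad\text{has the solution}\quad
X_j=\varphi_j(t)X_0+\sum_{m<j}q_{m,j}(t)Y_m .\tag{2.4}
$$

### 2.2. The finite precision model

Each scalar operation, including a square root, has relative error at most $\epsilon$. The errors in $\alpha v$, $v+w$, $Av$ and $(v,w)$ are at most

$$
\epsilon\|\alpha v\|,\qquad \epsilon(\|v\|+\|w\|),\qquad \epsilon\|A\|\|v\|,\qquad \epsilon\|v\|\|w\|,
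$$

and division by a scalar is treated like multiplication. This is the model of [6] without its dimension factors. Our lower bounds therefore hold in that model too. Our upper bounds hold there after multiplying $\epsilon$ by the largest dimension factor. Bars denote computed quantities.

The *first cycle* is the run without a stopping test, up to the first breakdown or division by zero. If breakdown occurs in column $k$, we count $\bar x_0,\dots,\bar x_k$ as its iterates, since none of them needs the failed root. This convention favors the algorithm. The *worst-case attainable accuracy* is

$$
\mathcal A(\epsilon)=\sup\ \inf_j\|b-A\bar x_j\| .
$$

The infimum is over the first cycle. The supremum is over all dimensions, all $A$ and $b$ as above, and all errors allowed by the model. The version, $\kappa$, $l$ and the shifts are fixed.

### 2.3. The exponent and the main result

For $\omega\ge1$ let

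$$
S(\omega)=\inf_{y>0}\frac{\cosh\omega y}{\sinh y}=\inf_{x>0}\frac{\cosh x}{\sinh(x/\omega)} .
$$

Then $S(1)=S(1+)=1$. For $\omega>1$ the minimizers stay locally in a compact set, so $S$ is continuous. Convexity of $\sinh$ shows that $S(\omega)/\omega$ is nondecreasing. Its limit is $1/C_*$, where $C_*=\max_x x/\cosh x=0.6627\ldots$ is the Laplace limit. Define

$$
\omega(s)=1\quad(0\le s\le2),\qquad S(\omega(s))=\sqrt{s-1}\quad(s>2).
$$

This function is continuous and nondecreasing, and

$$
C_*\sqrt{s-1}\le\omega(s)\le\sqrt{s-1}\quad(s\ge2),\qquad \omega(s)\sim C_*\sqrt s.\tag{2.5}
$$

For example, $\cosh 2y/\sinh y=1/\sinh y+2\sinh y$ has minimum $\sqrt8$, so $\omega(9)=2$. The inequality $S(2\omega)\ge2S(\omega)$ gives

$$
2\omega(\sigma)\ge\omega(\kappa)\quad\text{whenever}\quad\sigma\ge(\kappa+3)/4.\tag{2.6}
$$

**Theorem 2.1.** *Fix $\kappa>1$, $l\ge1$ and shifts in $[0,\kappa]$, and let $\Omega=\max\{2\omega(\sigma),\omega(\kappa)\}$. The following hold for sufficiently small $\epsilon$, with $c>0$ independent of $\epsilon$.*

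*(a) All three versions have $\mathcal A(\epsilon)\ge c\,\epsilon^{1/(2\omega(\sigma))}$. Version (L) has $\mathcal A(\epsilon)\ge c\,\epsilon^{1/\Omega}$.*

*(b) If $l=1$, all three versions have $\mathcal A(\epsilon)\le\epsilon^{1/\Omega-o(1)}$. Hence, for $l=1$,*

$$\mathcal A(\epsilon)=\epsilon^{1/\Omega+o(1)}$$

*for (L) with any shift in $[0,\kappa]$, and for all three versions when $\sigma\ge(\kappa+3)/4$. The latter case includes the Chebyshev shift.*

*(c) All three versions have $\mathcal A(\epsilon)\le2\epsilon^{c_l/\sqrt\kappa}$, where $c_l>0$ depends only on $l$.*

## 3. Establishing sharp bounds on the error propagation

### 3.1. An inequality for Jacobi matrices

Decay estimates for inverses of band matrices [10] bound the corner entry of a resolvent from above. The next theorem bounds it from below, in terms of its value at the origin.

**Theorem 3.1.** *Let $J$ be a $k\times k$ symmetric tridiagonal matrix with positive off-diagonal entries and $\lambda_{\min}(J)\ge1$. Let $f$ be the polynomial with $1/f(t)=((J-tI)^{-1})_{0,k-1}$. Then*

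$$
|f(s)|\le(48\,|f(0)|)^{\omega(s)}\qquad\text{for all }s\ge0 .
$$

*Proof.* By Cramer's rule, $f$ is a constant multiple of $\prod_i(t-\lambda_i)$, where the $\lambda_i\ge1$ are the eigenvalues of $J$. For $s\le2$ the claim follows from $|1-s/\lambda_i|\le1$.

Let $s>2$ with $f(s)\ne0$. Put $\omega=\omega(s)$, and let $y$ minimize $\cosh\omega y/\sinh y$. Then

$$
s-1=\frac{\cosh^2\omega y}{\sinh^2y},\qquad \omega\tanh y=\coth\omega y.\tag{3.1}
$$

Put $\nu=\coth^2y$, so that $1<\nu\le s-1$.

*Step 1: a positive measure on $[1,\nu]$.* Use the variables

$$
x=\tfrac12(\xi+\xi^{-1}),\qquad t(\xi)=1+\tfrac12(\nu-1)(1+x).
$$

The map $\xi\mapsto t(\xi)$ takes the unit circle onto $[1,\nu]$ and the interval $(0,1)$ onto $(\nu,\infty)$. With $\alpha=e^{-2y}$ and $\beta=\alpha^\omega$, we have $t(-\alpha)=0$ and $t(\beta)=s$. Define

$$
Q(x)=\frac{\omega\sinh2y}{\cosh2y+x}-\frac{\sinh2\omega y}{\cosh2\omega y-x}.
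$$

By (3.1), $Q(1)=0$. Subtracting $Q(1)$ term by term gives

$$
Q(x)=\frac{\omega s}{\sqrt\nu}\,\frac{\nu-t}{t(s-t)}.\tag{3.2}
$$

On the circle $\xi=e^{i\phi}$, the function $Q$ is $\omega$ times the Poisson kernel at $-\alpha$ minus the Poisson kernel at $\beta$. Let $\mu$ be the image of $Q(\cos\phi)\,d\phi/2\pi$ under $t$. It has mass $\omega-1$, and it is positive by (3.2). Since $t(s-t)\ge s-1\ge s/2$ on $[1,\nu]$,

$$
\frac{d\mu}{dt}=\frac{Q}{\pi\sqrt{(t-1)(\nu-t)}}\le\frac{2\omega}{\pi\sqrt{t-1}} .
$$

Consequently $\mu(E)\le(4\omega/\pi)|E|^{1/2}$ for every Borel set $E$, where $|E|$ is its Lebesgue measure.

*Step 2: an inequality for each eigenvalue.* We claim that

$$
\psi(\lambda):=\omega\log\lambda-\log|s-\lambda|-\int\log|t-\lambda|\,d\mu(t)\ge0\qquad(\lambda\ge1,\ \lambda\neq s).\tag{3.3}
$$

Write $\lambda=t(\xi)$ with $|\xi|\le1$. We have

$$
|t(\xi')-t(\xi)|=\frac{\nu-1}{4}\,\frac{|\xi'-\xi|\,|1-\xi\xi'|}{|\xi\xi'|}.
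$$

Take the Poisson average of the logarithm over $|\xi'|=1$, at a real point $\xi_0\in(-1,1)$. The result is $\log\big(\tfrac{\nu-1}{4}|1-\xi\xi_0|^2/|\xi|\big)$. Using $\xi_0=-\alpha$, $\xi_0=\beta$ and $\beta=\alpha^\omega$, we obtain

$$
\psi=\omega\log\left|\frac{\xi+\alpha}{1+\alpha\xi}\right|-\log\left|\frac{\xi-\beta}{1-\beta\xi}\right| .
$$

This expression vanishes for $|\xi|=1$ and at $\xi=0$. Its derivative on $(0,1)\setminus\{\beta\}$ is $Q(x)/\xi$. By (3.2), the derivative is positive on $(0,\beta)$, where $t>s$, and negative on $(\beta,1)$, where $\nu<t<s$. This proves (3.3).

Sum (3.3) over the eigenvalues. The leading coefficient of $f$ cancels because $\mu$ has mass $\omega-1$, so

$$
\log|f(s)|\le\omega\log|f(0)|+\int\log|1/f|\,d\mu.\tag{3.4}
$$

*Step 3: bounding the integral.* The spectral theorem and Cauchy–Schwarz give $1/f(t)=\sum_iw_i/(\lambda_i-t)$ with $\sum_i|w_i|\le1$.

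Boole's identity [2] states that for nonnegative weights $w_i'$ and $h>0$, each of the sets $\{t:\pm\sum_iw_i'/(\lambda_i-t)>h\}$ has Lebesgue measure $\sum_iw_i'/h$. Apply it at level $h/2$ to the positive and negative parts of $(w_i)$. This gives $|\{|1/f|>h\}|\le4/h$. By Step 1,

$$
\int\log|1/f|\,d\mu\le\int_1^\infty\mu\{|1/f|>h\}\frac{dh}h
\le\omega\int_1^\infty\min\Big\{1,\frac8{\pi\sqrt h}\Big\}\frac{dh}h=2\omega\log\frac{8e}\pi .
$$

Since $(8e/\pi)^2<48$, the theorem follows from (3.4). ∎

The next corollary assumes nothing about basis vectors, so it also applies to computed coefficients.

**Corollary 3.2.** *Let $M>1$. Suppose that $H_k$ has spectrum in $[1,M]$ and that $0<\delta_j\le M$ for $j<k$. For $0\le m\le j\le k$, $s\ge0$ and $\omega\ge\omega(s)$,*

$$
|\varphi_{m,j}(s)|,\ |q_{m,j}(s)|\le(48M^3\rho_j/\rho_m)^\omega.\tag{3.5}
$$

*Moreover, with $j<k$ in the last two statements,*

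$$
\rho_m\le M^2\rho_j,\qquad \frac1{\delta_j}\le\frac{\rho_{j+1}}{\rho_j}\le\frac M{\delta_j},\qquad \rho_{j+1}\ge\frac1M\Big(1-\frac1M\Big)^{-j}.\tag{3.6}
$$

*Proof.* The number $\delta_j\rho_{j+1}/\rho_j=\det H_{j+1}/\det H_j$ is a pivot, so it lies in $[1,M]$. The Neumann series in $I-H_{j+1}/M$ gives

$$1/(\delta_j\rho_{j+1})=|(H_{j+1}^{-1})_{0,j}|\le(1-1/M)^j.$$

The remaining claims are trivial for $m=j$. For $m<j$ take $J=H[m,j-1]$, so that $f=\pm\delta_{j-1}\varphi_{m,j}$ and $|f(0)|\ge1$. Positive definiteness and Cramer's rule give

$$
\det J\le\gamma_m\det H[m+1,j-1],\qquad
\frac{\det H_m\,\det H[m+1,j-1]}{\det H_j}=(H_j^{-1})_{m,m}\le1 .
$$

Hence $1/M\le|\varphi_{m,j}(0)|\le M\rho_j/\rho_m$, which completes (3.6).

Theorem 3.1 now yields $|\varphi_{m,j}(s)|\le(48M^2\rho_j/\rho_m)^\omega$. The bound for $q_{m,j}$ follows from this one and $1/\delta_m\le(M/\delta_m)^\omega\le(M\rho_{m+1}/\rho_m)^\omega$. ∎

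### 3.2. The extremal systems

Let $2<s\le\kappa$, and take $\omega$, $y$ and $\nu$ from the proof of Theorem 3.1. The *extremal system for $s$* is

$$
A=J_n\oplus\operatorname{diag}(1,\kappa),\qquad b=e_0,\qquad
J_n=\operatorname{tridiag}\Big(\frac{\nu-1}4,\frac{\nu+1}2,\frac{\nu-1}4\Big)\in\mathbb R^{n\times n}.
$$

The spectrum of $J_n$ lies in $(1,\nu)$, so $A$ has condition number $\kappa$. For $k<n$ we have $\varphi_k(t)=U_k\big((2t-\nu-1)/(\nu-1)\big)$, where $U_k$ is the Chebyshev polynomial of the second kind. We use this formula for $k=n$ as well. Then

$$
e^{2ky}\le\rho_k=\frac{\sinh2(k+1)y}{\sinh2y}\le\frac{e^{2ky}}{1-e^{-4y}},\qquad
\varphi_k(s)=\frac{\sinh2(k+1)\omega y}{\sinh2\omega y}\ge e^{2k\omega y}.\tag{3.7}
$$

Thus the exponent in Theorem 3.1 cannot be lowered for any $s>2$. For $s\le2$, the same conclusion follows by taking $J=(\lambda)$ with $\lambda\to\infty$.

### 3.3. The growth of $G^{-1}$

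**Theorem 3.3.** *In exact arithmetic, before the Lanczos process terminates,*

$$
\|G_{k+1}^{-1}\|_{\max}\le C\,(k+1)^{2l-2}\,\|b-Ax_k\|^{-\omega(\sigma)},
$$

*where $C$ depends only on $\kappa$. For every $\kappa>1$, every $l$ and all shifts in $[0,\kappa]$, the exponent $\omega(\sigma)$ cannot be lowered, even if any polynomial factor in $k$ is allowed.*

*Proof.* Column $k$ of $G_{k+1}^{-1}$ contains the coefficients of $\varphi_k$ in the basis $P_0,\dots,P_{l-1},P_l\varphi_0,P_l\varphi_1,\dots$.

The divided differences $\varphi_k[s,t]$ satisfy (2.4) at the point $s$, with $X_0=0$ and $Y_j=\varphi_j(t)$. Thus $\varphi_k[s,t]=\sum_{m<k}q_{m,k}(s)\varphi_m(t)$. Newton's interpolation formula gives

$$
(G^{-1})_{i,k}=\varphi_k[\sigma_0,\dots,\sigma_i]\quad(i<l),\qquad
(G^{-1})_{l+m,k}=q_{m,k}[\sigma_0,\dots,\sigma_{l-1}].\tag{3.8}
$$

By Corollary 3.2, $\varphi_k$ and $q_{m,k}$ are bounded by $C\rho_k^{\omega(\sigma)}$ on $[0,\max\{\sigma,2\}]$. By Markov's inequality on this interval, each order of divided difference costs a factor of at most $k^2$. This proves the upper bound.

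Evaluating the expansion of $\varphi_k$ at the shift $\sigma$ gives $|\varphi_k(\sigma)|\le l\kappa^{l-1}\|G_{k+1}^{-1}\|_{\max}$. For $\sigma>2$, sharpness now follows from (3.7) with $s=\sigma$. For $\sigma\le2$ it follows from $(G^{-1})_{1,1}=1/\delta_0\ge\rho_1/\kappa$, since $\rho_1$ can be arbitrarily large. ∎

**Remark 3.4 (Ritz values do not control $G^{-1}$).** Lemma 4.3 of [6] bounds the inverse of the trailing block of $G_j$ by $1/\min_i|P_l(\theta_i)|$, where the $\theta_i$ are Ritz values. Take $l=1$, $\sigma=9$, and the extremal system for $s=9$, which has $J_n=\operatorname{tridiag}(\frac12,2,\frac12)$. The claimed bound is at most $1/6$. By (3.8), however, the inverse contains the entry $q_{0,j-1}(9)=2U_{j-2}(7)$, which grows like $(7+4\sqrt3)^j$. The argument in [6] uses $AV_j=V_jH_j$, which omits the last term of the Lanczos relation.

## 4. Limits of the countermeasures

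### 4.1. Locating the square root breakdown

No version computes $(v_0,v_0)$. Each sets $g_{0,0}=1$ instead. The effect of an error in this value can be described exactly.

Let $d$ be the dimension of the full Krylov subspace of $A$ and $b$. For $k<d$, orthonormality of the exact Lanczos polynomials gives

$$
K_k(t):=\sum_{j\le k}\varphi_j(t)^2=\max_{\deg\pi\le k}\frac{\pi(t)^2}{\|\pi(A)b\|^2}.\tag{4.1}
$$

Put $K_d=\infty$.

**Theorem 4.1.** *Consider any system, any version and any $l$. Suppose that the only rounding error is in $\|b\|$, so that $\bar v_0=\sqrt{1+\chi}\,b$ with $\chi>-1$. Up to breakdown, the computed coefficients are the exact Lanczos coefficients of the functional*

$$
\mathcal L(\pi)=(1+\chi)\,(\pi(A)b,b)-\chi\,\pi(\sigma_0).
$$

*If $\chi>0$, the basis recurrences break down in column*

$$k^*=\min\{k:K_k(\sigma_0)\ge1+1/\chi\}.$$

*The same holds with $\sigma_i$ in place of $\sigma_0$ if, in addition, the dot products $(z_k,z_m)$ with $1\le k\le i$ and $m\le k$ carry the errors $-\chi P_k(\sigma_i)P_m(\sigma_i)$.*

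*Proof.* Identify each computed basis vector with the polynomial in $A$ that produces it from $\bar v_0$. Every dot product in (2.1) contains some $z_k$ with $k\ge1$, whose polynomial vanishes at $\sigma_0$. The dot product therefore equals $\mathcal L$ of the product of the two polynomials. Also $g_{0,0}^2=1=\mathcal L(1)$. For $\sigma_i$ the same reasoning applies to $k>i$, and the stated errors supply the missing terms for $k\le i$.

Suppose that $\mathcal L$ is positive definite on polynomials of degree less than $k$, and that $v_0,\dots,v_{k-1}$ are its orthonormal polynomials. For $m<k-2l$ we have $\mathcal L(z_kv_m)=\mathcal L(v_{k-l}P_lv_m)=0$. Hence (2.1) is Gram–Schmidt orthogonalization for $\mathcal L$.

The root argument is $\mathcal L(\pi^2)$, where $\pi=z_k-\sum_{m<k}g_{m,k}v_m$ has degree $k$ and is orthogonal to all lower degrees. It is positive exactly when $\mathcal L$ is positive definite on degrees up to $k$. In that case, comparison of the two leading coefficients shows that (2.2) gives the next recurrence coefficients of $\mathcal L$. All three updates are then polynomial identities for the next orthonormal polynomial. This completes the induction.

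For $\chi>0$, (4.1) shows that $\mathcal L$ is positive definite on degrees up to $k<d$ exactly when $\chi K_k(\sigma_i)<1+\chi$. In degree $d$, the minimal polynomial of $b$ shows that it is not. ∎

**Corollary 4.2.** *Let $\sigma_0=0$, as for the monomial basis, and let the only error be the normalization error of Theorem 4.1. The following hold on every system.*

- *If $\chi>0$, then $\|b-A\bar x_j\|>\sqrt{\chi/(1+\chi)}$ for all $j<k^*$.*
- *If $\chi<0$, then $|\bar\zeta_j|\ge\sqrt{|\chi|}\,\bar\zeta_0$ for every computed $\bar\zeta_j$ of the first cycle.*

*Proof.* The residual is $\pi(A)b$ with $\deg\pi\le j$ and $\pi(0)=1$. By (4.1), its norm is at least $K_j(0)^{-1/2}$, which proves the first claim. For $\chi<0$, the orthonormal polynomials $\bar\varphi_j$ of $\mathcal L$ satisfy $1=\mathcal L(\bar\varphi_j^2)\ge|\chi|\bar\varphi_j(0)^2=|\chi|(\bar\zeta_0/\bar\zeta_j)^2$. ∎

**Theorem 4.3.** *For all three versions and sufficiently small $\epsilon$, $\mathcal A(\epsilon)\ge c\,\epsilon^{1/(2\omega(\sigma))}$.*

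*Proof.* Suppose first that $\sigma=\sigma_i>2$, and take the extremal system for $s=\sigma$. For $k<l$ we have $\|P_k(A)b\|\ge((\nu-1)/4)^k$, provided $n>l$. The errors in Theorem 4.1 are therefore admissible for $\chi=c_1\epsilon$ with a fixed $c_1\in(0,1]$.

By (3.7), we can choose $n$ of order $\log(1/\epsilon)$ such that $k^*<n$. Minimality of $k^*$ gives

$$
e^{4(k^*-1)\omega y}\le K_{k^*-1}(\sigma)<2/\chi,\qquad\text{hence}\qquad K_{k^*}(0)\le Ce^{4k^*y}\le C'\epsilon^{-1/\omega}.
$$

As in Corollary 4.2, every iterate of the first cycle has residual norm at least $K_{k^*}(0)^{-1/2}$.

If $\sigma\le2$, fix $\gamma\in(1,\kappa)$ with $\gamma\ne\sigma_0$. Replace $J_n$ by the $2\times2$ matrix with diagonal entries $\gamma$ and off-diagonal entries $\delta=|\gamma-\sigma_0|\sqrt\epsilon/2$, and take $\chi=\epsilon$. Then $K_1(\sigma_0)=1+4/\epsilon$, so $k^*=1$. Finally, $K_1(0)=1+\gamma^2/\delta^2\le C/\epsilon$. ∎

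### 4.2. An error that triggers no restart

A restart may repair a breakdown. The next error changes none of the scalars that the algorithm computes, so no test based on those scalars can detect it.

**Theorem 4.4.** *Put $s=\kappa$ for version (L), with any $l$ and any shifts. Put $s=\sigma_0$ for version (T) with any $l$, and for version (O) with $l=1$. Assume $s>2$, and let $\omega=\omega(s)$.*

*On the extremal system for $s$, let $u$ be a unit eigenvector for the eigenvalue $\kappa$, and let the only rounding error be $\bar v_1=v_1+\epsilon u$. Then all computed scalars are exact, and for $1\le k\le n$,*

$$
(b-A\bar x_k,u)=\frac{\kappa\epsilon}{s}\cdot\frac{(-1)^k\varphi_{k-1}(s)+\rho_{k-1}}{\rho_k}.\tag{4.2}
$$

*If $\epsilon$ is small and $\rho_n>\epsilon^{-1/\omega}$, all of $\bar x_0,\dots,\bar x_n$ have residual norm at least $c\,\epsilon^{1/\omega}$. If $0<\tau<1$ and $\rho_{n-2}>1/\tau$, the stopping test is met without breakdown, and the returned iterate has residual norm at least $c\,\epsilon\tau^{1-\omega}-\epsilon$. Here $c>0$ depends only on $s$.*

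*Proof.* The $z_j$ depend on $v_1,v_2,\dots$ only through scalars, and they are orthogonal to $u$. Every dot product contains some $z_j$. By induction, all scalars are exact and $\bar v_j=v_j+\xi_ju$.

In each case listed, $\xi_0=0$, $\xi_1=\epsilon$, and

$$\delta\xi_{j+1}=(s-\gamma)\xi_j-\delta\xi_{j-1}\qquad(j\ge1),$$

where $\gamma$ and $\delta$ are the entries of $J_n$. Hence $\xi_j=\epsilon\varphi_{j-1}(s)$. The row vector $\xi=(\xi_0,\dots,\xi_{k-1})$ satisfies

$$
s\xi=\xi H_k+\epsilon\delta\varphi_{k-1}(s)e_{k-1}^T-\epsilon\delta e_0^T .
$$

Multiply by $H_k^{-1}e_0$, whose first and last entries are $\rho_{k-1}/(\delta\rho_k)$ and $(-1)^{k-1}/(\delta\rho_k)$. Since $(b-A\bar x_k,u)=-\kappa\,\xi H_k^{-1}e_0$, this gives (4.2).

By (3.7), the modulus of (4.2) is at least $c\,\epsilon\rho_k^{\omega-1}-\epsilon$. This proves the claim about the stopping test, which is met at the first $k$ with $\rho_k>1/\tau$. It also gives the required bound whenever $\rho_k>\epsilon^{-1/\omega}$. For the other $k$, the residual component orthogonal to $u$ has norm $1/\rho_k\ge\epsilon^{1/\omega}$. ∎

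Theorems 4.3 and 4.4 prove Theorem 2.1(a), because $\omega(\kappa)>2\omega(\sigma)$ implies $\kappa>2$.

**Remark 4.5 (A small gap does not imply a small residual).** In this example, version (L) has $\|b-A\bar x_k-\zeta_k\bar v_k\|\le\epsilon$ for $k<n$, in agreement with the gap analysis of [6]. The failure comes from $\|\bar v_k\|$, which the algorithm assumes to be one.

## 5. Upper bounds on the attainable residual

In this section $O(X)$ denotes a quantity of norm at most $C\log^C(1/\epsilon)\,X$. The constant may depend on $\kappa$, $l$, the shifts and the parameter $\theta$ below. It does not depend on the system, the rounding errors or the iteration index.

### 5.1. The solution update

**Lemma 5.1.** *Suppose that $k\le C\log(1/\epsilon)$, that $\|\bar v_j\|\le2$ for $j\le k$, and that $\bar H_{k+1}$ has spectrum in $[1/2,2\kappa]$. Then $\bar x_{k+1}=\bar V_{k+1}\bar H_{k+1}^{-1}e_0+O(\epsilon)$.*

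*Proof.* The computed pivots satisfy

$$\bar\eta_j=\bar\gamma_j(1+O(\epsilon))-\bar\delta_{j-1}^2(1+O(\epsilon))/\bar\eta_{j-1}.$$

They are thus the exact pivots of a symmetric tridiagonal matrix within $O(\epsilon)$ of $\bar H_{k+1}$, and they lie in $[1/4,3\kappa]$. The computed bidiagonal factors $L$ and $U$ are therefore bounded, with $LU=\bar H_{k+1}+O(\epsilon)$. Their inverses $U(LU)^{-1}$ and $(LU)^{-1}L$ are bounded too.

Let $\bar\zeta$ and $\bar P$ collect the computed $\zeta_j$ and $p_j$. By (2.3),

$$L\bar\zeta=e_0+O(\epsilon(1+\|\bar\zeta\|)),\qquad \bar PU=\bar V_{k+1}+O(\epsilon(1+\|\bar P\|)).$$

Solve these equations and insert the results in $\bar x_{k+1}=\bar P\bar\zeta+O(\epsilon)$. ∎

### 5.2. Pipeline length one

**Theorem 5.2.** *Let $l=1$ and $0<\theta<1/\Omega$. All three versions have $\mathcal A(\epsilon)=O(\epsilon^\theta)$.*

*Proof.* Choose $a\in[1/2,1)$ so close to one that

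$$\Omega'=\max\{2\omega(\sigma/a),\ \omega(\kappa/a^2)\}$$

satisfies $\theta\Omega'<1$. We drop the bars. The quantities $H_k$, $\varphi$, $q$ and $\rho$ are formed exactly from the computed $\gamma_j$ and $\delta_j$. Put

$$
B=A-\sigma I,\qquad w_j=z_{j+1},\qquad c_j=\gamma_j-\sigma,\qquad d_j=(w_j,v_{j-1}),
$$

$$
u_j=w_j-Bv_j,\qquad D_j=d_j-\delta_{j-1},\qquad E_j=\epsilon\rho_j^{\Omega'},\qquad \Lambda=\epsilon^{-(1-\theta\Omega')/2}.
$$

In exact arithmetic $u_j$ and $D_j$ vanish. We use the following induction hypothesis, with $C_0$ fixed in Step 2.

> **(I$_k$)** No breakdown occurs in columns $1,\dots,k$, and $k\le C_0\log(1/\epsilon)$. For every $j\le k$, we have $\rho_j\le\epsilon^{-\theta}$, and each of $\|u_j\|$, $|D_j|$, $|\|v_j\|^2-1|$ and $|(v_i,v_j)|$ with $i<j$ is at most $\Lambda E_j$.

Hypothesis (I$_0$) holds for small $\epsilon$. Assume (I$_k$). Then $\Lambda^2E_j\le1$ for $j\le k$. In particular, $v_j$ and $w_j$ are bounded and $D_j^2\le E_j$.

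*Step 1: local relations.* Let $R_j$ be the computed root argument in column $j+1$. The formula for $\delta_j$ in (2.2) telescopes to $\delta_j=g_{j+1,j+1}(1+O(\epsilon))$. The formula for $\gamma_j$ then telescopes to $\gamma_j-g_{j,j+1}=\sigma+O(\epsilon)$. Hence, for $j\le k$,

$$
c_j=(w_j,v_j)+O(\epsilon),\qquad R_j=\|w_j\|^2-c_j^2-d_j^2+O(\epsilon),\tag{5.1}
$$

and $\delta_j^2=R_j(1+O(\epsilon))$ if $R_j>0$. Define

$$
\tilde v_{j+1}=w_j-c_jv_j-\delta_{j-1}v_{j-1}-s_j,\qquad
s_j=\begin{cases}D_jv_{j-1}&\text{in (O)},\\ u_j&\text{in (L)},\\ 0&\text{in (T)}.\end{cases}
$$

By definition,

$$
Av_j=\delta_{j-1}v_{j-1}+\gamma_jv_j+\tilde v_{j+1}+(s_j-u_j).\tag{5.2}
$$

If $R_j>0$, the vector updates read

$$
\delta_jv_{j+1}=\tilde v_{j+1}+O(\epsilon),\qquad
\delta_jw_{j+1}=(B-c_jI)w_j-\delta_{j-1}w_{j-1}+O(\epsilon).\tag{5.3}
$$

Subtracting $B$ times the first relation from the second gives

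$$
\delta_ju_{j+1}=(\sigma-\gamma_j)u_j-\delta_{j-1}u_{j-1}+Bs_j+O(\epsilon),\qquad u_0=O(\epsilon).\tag{5.4}
$$

*Step 2: propagation.* Write $V=V_{k+1}$. By (I$_k$), $V^TV=I+O(1/\Lambda)$. Also $V^TAV=H_{k+1}+O(1/\Lambda)$. To see this, use (5.2) and (5.3) for columns $j<k$, (5.1) for the last diagonal entry, and symmetry for the rest. For small $\epsilon$, the spectrum of $H_{k+1}$ therefore lies in $[a,\kappa/a]$.

Put $k'=k+1$ if $R_k>0$ and $\rho_{k+1}\le\epsilon^{-\theta}$, and $k'=k$ otherwise. Corollary 3.2 applies up to index $k'$ to the coefficients divided by $a$, with $M=4\kappa$. Its last inequality gives $k'\le C_0\log(1/\epsilon)$ for a $C_0$ depending only on $\kappa$. Since $\Omega'\ge2$, it also gives

$$
\epsilon=O(E_m),\qquad E_m=O(E_j)\quad(m\le j\le k'),\qquad E_j/\delta_j^2=O(E_{j+1})\quad(j<k').\tag{5.5}
$$

Finally, (3.5) gives the following principle.

> **(P)** If a sequence satisfies (2.4) for $j<k'$ with $t\in\{\sigma,A,H_{k+1}\}$, $X_0=O(\epsilon)$ and $Y_j=O(E_j)$, then $X_j=O(E_j)$ for $j\le k'$.

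Steps 3–5 show that all error quantities in the hypothesis are $O(E_j)$ for $j\le k'$.

*Step 3: the gaps $u_j$ and $D_j$.* For $j<k'$, relations (5.1) and (5.3) give

$$
\begin{aligned}
\delta_jd_{j+1}&=\delta_j^2+d_j^2-(w_j,u_j)-\delta_{j-1}(w_{j-1},v_j)+O(\epsilon),\\
\delta_{j-1}(w_{j-1},v_j)&=\delta_{j-1}^2+d_{j-1}D_{j-1}-(w_{j-1},s_{j-1})+O(\epsilon).
\end{aligned}
$$

Put $W_j=\delta_{j-1}D_j$. Combining the two lines and using $D_j^2\le E_j$, we obtain

$$
W_{j+1}-2W_j+W_{j-1}=(w_{j-1},s_{j-1})-(w_j,u_j)+O(E_j).\tag{5.6}
$$

We claim that the right-hand side is $O(E_j)$. In (T) and (L), equation (5.4) has the form (2.4) with $Y_j=O(\epsilon)$ and with $t=\sigma$ and $t=A$ respectively. Thus (P) gives $u_j=O(E_j)$, and the claim follows.

In (O) we have $(w_{j-1},s_{j-1})=W_{j-1}+D_{j-1}^2$. Solving (5.4) gives

$$
(w_j,u_j)=\sum_{1\le m<j}q_{m,j}(\sigma)D_m\,(w_j,Bv_{m-1})+O(E_j).
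$$

Write $w_j=Bv_j+u_j$, and expand $B^2v_{m-1}$ by applying (5.2) and (5.3) twice. By (I$_k$),

$$
(w_j,Bv_{m-1})=O(\Lambda E_j)+\begin{cases}\delta_{j-2}\delta_{j-1},&m=j-1,\\0,&m<j-1.\end{cases}
$$

Moreover $q_{m,j}(\sigma)D_m=O(\Lambda E_j)$, $q_{j-1,j}=1/\delta_{j-1}$, and $\Lambda^2E_j^2\le E_j$. Hence $(w_j,u_j)=W_{j-1}+O(E_j)$. The two terms $W_{j-1}$ cancel, which proves the claim in (O).

Summing (5.6) twice gives $W_{j+1}=O(E_j)$, so $D_{j+1}=O(E_{j+1})$ by (5.5). Now (P) applies to (5.4) in version (O) as well. In all versions,

$$
u_j,\ D_j,\ s_j=O(E_j)\qquad(j\le k').\tag{5.7}
$$

*Step 4: local orthonormality.* Let $N_j$ be the Gram matrix of $(v_j,v_{j-1})$ minus the identity, with $N_0=\operatorname{diag}(\|v_0\|^2-1,0)$. Put $\phi_j=(c_j,\delta_{j-1})^T$. Expanding with (5.1) and (5.7) gives, for $j\le k$,

$$
\|\tilde v_{j+1}\|^2=R_j+\phi_j^TN_j\phi_j+O(E_j),\qquad
(\tilde v_{j+1},v_j)=-\phi_j^TN_je_0+O(E_j).\tag{5.8}
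$$

By (5.3) and (5.5), for $j<k'$,

$$
N_{j+1}=\Phi_jN_j\Phi_j^T+O(E_{j+1}),\qquad
\Phi_j=\begin{pmatrix}(\sigma-\gamma_j)/\delta_j&-\delta_{j-1}/\delta_j\\1&0\end{pmatrix}.
$$

For $m<j$, the entries of $\Phi_{j-1}\cdots\Phi_m$ are $\varphi_{m,i}(\sigma)$ and $-\delta_{m-1}q_{m,i}(\sigma)$ with $i\in\{j,j-1\}$. They are $O((\rho_j/\rho_m)^{\Omega'/2})$ by Corollary 3.2, because $\Omega'/2\ge\omega(\sigma/a)$. Therefore $N_j=O(E_j)$ for $j\le k'$.

*Step 5: global orthogonality.* Let $h_j\in\mathbb R^{k+1}$ have entries $(v_i,v_j)$ for $i<j$, and zeros elsewhere. For $j<k'$ we have Paige's recurrence

$$
\delta_jh_{j+1}=(H_{k+1}-\gamma_jI)h_j-\delta_{j-1}h_{j-1}+O(E_j).
$$

Rows $i<j$ follow by inserting (5.2), (5.3) and (5.7) in $(Av_i,v_j)=(v_i,Av_j)$. Row $j-1$ has the extra term $\delta_{j-1}(\|v_j\|^2-\|v_{j-1}\|^2)$, which is $O(E_j)$ by Step 4. In row $j$ both sides are $O(E_j)$, again by Step 4. The remaining rows vanish. By (P), $h_j=O(E_j)$ for $j\le k'$.

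*Step 6: the residual.* The constants above do not depend on $k$, and $\Lambda$ exceeds every fixed power of $\log(1/\epsilon)$ as $\epsilon\to0$. Thus (I$_{k+1}$) holds whenever $k'=k+1$. Since $k'$ is bounded, we reach an index $k$ with $k'=k$.

At this index, either $R_k\le0$ or $\rho_{k+1}>\epsilon^{-\theta}$. In both cases $R_k\le C\rho_k^2\epsilon^{2\theta}$, using (3.6) in the second. Also

$$E_k/\rho_k^2=\epsilon\rho_k^{\Omega'-2}\le\epsilon^{2\theta},\qquad E_j/\rho_j\le\epsilon^\theta\quad(j\le k).$$

Hence (5.8) gives $\|\tilde v_{k+1}\|/\rho_k=O(\epsilon^\theta)$.

Let $y=H_{k+1}^{-1}e_0$. Cramer's rule gives $|y_j|=(H_{k+1}^{-1})_{j,j}/\rho_j\le2/\rho_j$. By Lemma 5.1, (5.2), and $v_0=b+O(\epsilon)$,

$$
b-Ax_{k+1}=-y_k\tilde v_{k+1}-\sum_{j\le k}y_j(s_j-u_j)+O(\epsilon)=O(\epsilon^\theta).\qquad∎
$$

Since $\theta<1/\Omega$ is arbitrary, Theorem 2.1(b) follows from this result, part (a) and (2.6).

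### 5.3. Deeper pipelines

*Proof of Theorem 2.1(c).* The algorithm and the error model are invariant under scaling. Temporarily divide $A$ and the shifts by $\kappa$. All exact basis vectors, entries of $G$ and Lanczos coefficients then have norm at most one. All intermediate results in their computation are bounded by a constant $C_l$ depending only on $l$.

Comparing leading coefficients gives $g_{j,j}=\delta_{j-1}\cdots\delta_{\max\{0,j-l\}}$. In step $j$ of the basis computation, every exact divisor and square root is therefore at least

$$\pi_j=\delta_j\delta_{j-1}\cdots\delta_{\max\{0,j-2l\}} .$$

Let $\mathcal E\ge\epsilon$ bound the differences between all computed and exact quantities so far. If $\mathcal E\le\pi_j^2/2$, the next operation of step $j$ is well defined, and its result has error at most $C_l\pi_j^{-2}\mathcal E$.

The start-up and each step contain at most $C_l$ operations, and each $\delta_i$ occurs in at most $2l+1$ of the products $\pi_j$. Computing $\gamma_k$ requires only the divisors $g_{i,i}$ with $k-l<i\le k$. After enlarging $C_l$ and undoing the scaling, the errors in $\bar V_{k+1}$ and $\bar H_{k+1}$ are therefore at most

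$$
C\epsilon\prod_{j<k}(2\kappa/\delta_j)^{C_l},
$$

and no breakdown occurs in columns up to $k$, provided this bound is less than one.

All zeros of $\varphi_k$ are at most $\kappa$. By (3.5) and (2.5),

$$
\prod_{j<k}\frac{2\kappa}{\delta_j}\le\varphi_k(3\kappa)\le(48\kappa^3\rho_k)^{\sqrt{3\kappa}} .
$$

Put $\theta=1/(2C_l\sqrt{3\kappa})$, and let $k$ be the first index for which exact CG has $\|b-Ax_{k+1}\|\le\epsilon^\theta$. Then $\rho_k\le\epsilon^{-\theta}$ and $k\le C\log(1/\epsilon)$, so the errors above are $O(\epsilon^{1/2})$. Lemma 5.1 gives $\bar x_{k+1}=x_{k+1}+O(\epsilon^{1/2})$. Since $\theta<1/2$, we get $\|b-A\bar x_{k+1}\|\le2\epsilon^\theta$ for small $\epsilon$. ∎

## 6. Numerical illustrations

The numbers below come from the closed formulas of Sections 2–4. They are not machine experiments.

For $l=1$ with the Chebyshev shift, all three versions guarantee the following fraction of the working digits in the first cycle, as $\epsilon\to0$.

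| $\kappa$ | $\le3$ | $17$ | $19+12\sqrt3\approx39.8$ | large |
|---|---|---|---|---|
| $1/\Omega$ | $1/2$ | $1/4$ | $1/6$ | $\approx1.067/\sqrt\kappa$ |

Both examples use $J_n=\operatorname{tridiag}(\frac12,2,\frac12)$ with $n=30$, and $\epsilon=2^{-53}$. Here $\rho_k=U_k(2)$ and $\varphi_k(9)=U_k(7)$.

*Breakdown.* Let $\kappa=17$, $\sigma_0=9$ and $\chi=\epsilon$. Then $K_6(9)<6\cdot10^{13}$ and $K_7(9)>1.04\cdot10^{16}>1+2^{53}$. All three versions break down in column 7. Since $K_7(0)=127\,155\,876$, no iterate of the first cycle has residual norm below $8.8\cdot10^{-5}$. For comparison, $\epsilon^{1/4}\approx1.0\cdot10^{-4}$.

*Undetected failure.* Let $\kappa=9$, and run version (L) with any $l$, any shifts, and the single error of Theorem 4.4. The smallest true residual norm is about $3.7\cdot10^{-9}$, at $k=15$. With $\tau=10^{-15}$, the method stops at $k=27$ and reports $3.4\cdot10^{-16}$. The true residual norm is then about $2.1\cdot10^{-2}$.

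## 7. Conclusions

The function $\omega$ measures how fast errors in p($l$)-CG can grow relative to the convergence of CG. It gives the sharp exponent for the growth of $G^{-1}$. For $l=1$ it also gives the exact worst-case accuracy exponent of the first cycle, for the countermeasure of [6] with any shift in $[0,\kappa]$ and for all three versions with the Chebyshev shift. With that shift, neither stabilization improves the exponent. For every fixed $l$, the second matrix-vector product leaves a guaranteed fraction of digits of order $\kappa^{-1/2}$, however the shifts in $[0,\kappa]$ are chosen.

These are worst-case statements in a rounding model, and they are consistent with the good behavior observed on the test problems of [6, 7]. The exact exponent remains open for $l\ge2$, and for versions (O) and (T) when $2\omega(\sigma)<\omega(\kappa)$. We have not treated preconditioning or adaptive shifts. Restarts may overcome the breakdown of Theorem 4.3, but the error of Theorem 4.4 does not trigger one.
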